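# On the Convergence Rate of Dynamic Programming in Cross-layer Adaptive $m$-QAM Modulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many iterations dynamic programming (DP) needs in a cross-layer adaptive $m$-QAM system with a buffer of $L$ packets and a Markov fading channel. General bounds deteriorate as the discount factor approaches one and the fading becomes slow. We show that the marginal costs, which determine the transmission policy, behave differently. Firstly, they converge geometrically at a rate that is uniform over all channels and discount factors. For log-concave arrivals we find the worst-case error exactly. Secondly, slow fading accelerates DP unless the mean arrival rate is an integer. Suppose that the channel leaves its state with probability at most $\delta$ per epoch. For large $L$ and small $\epsilon$, the worst-case number of iterations for accuracy $\epsilon$ is, to leading order,

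$$\frac{2L^2\ln(1/\epsilon)}{\pi^2\left(\sigma^2+\frac{1-\delta}{\delta}\,\alpha(1-\alpha)\right)},$$

where $\sigma^2$ is the variance of the arrivals and $\alpha$ is the fractional part of their mean. The upper and lower bounds match, including the constant.

**Index Terms:** bounded marginal effect, cross-layer adaptive modulation, dynamic programming, Markov decision process, rate of convergence, slow fading.

## I. Introduction

A cross-layer adaptive $m$-QAM transmitter stores randomly arriving packets in a finite queue. In each epoch it observes the queue and the channel and selects a constellation, trading transmission power against queue overflow. The problem is usually modeled as a Markov decision process (MDP) and solved by DP, that is, by value iteration [1], [2].

Several works use the structure of this MDP to make each iteration cheaper [1], [3], [4]. In particular, Ding, Sadeghi and Kennedy [1] established a *bounded marginal effect*: one more queued packet raises the optimal action by zero or one. Only two actions per state therefore need to be compared. Their algorithm takes as many iterations as DP, and they do not study how many that is.

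General MDP theory bounds this number through the discount factor or through ergodicity coefficients [5]–[7]. The latter are poor in slow fading. If the channel has at least two states and leaves each with probability at most $\delta$, the one-step ergodicity coefficient is at least $1-2\delta$. Results for undiscounted problems give geometric convergence with constants that depend on the instance [8], [9]. Forecast horizons have been derived for inventory models [10], but for deterministic storage problems they need not exist [11]. To our knowledge, no bound that is uniform over channels and discount factors, and no sharp rate, is known for the system in [1].

We obtain both from the bounded marginal effect. It implies that two queues that differ by one packet keep this difference until they merge. The error of DP is then bounded by the probability that the extra packet survives.

Several of our tools are classical. Following a single unit is common in inventory theory [12], and the post-decision form of DP is used in [4]. The constant $\pi^2$ has a continuous, uncontrolled ancestor in the Payne–Weinberger inequality [13]. We also use Nash's smoothing argument [14], the perturbation of a quadratic norm as in hypocoercivity [15], and the block argument for small deviations [16].

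### A. Main Results

- For every channel and every discount factor, including one, DP reaches accuracy $\epsilon$ within $\lceil\frac{9L^2}{4\sigma^2}\ln\frac{\sqrt L}{\epsilon}\rceil$ iterations (Theorem III.5). The channel need not be ergodic.
- For log-concave arrivals, the worst error after $n$ iterations, over all channels and convex power costs, equals an explicit confinement probability of the arrival process (Theorem III.6).
- In slow fading, the arrival variance in the convergence rate is increased by $\frac{1-\delta}{\delta}\alpha(1-\alpha)$ (Theorem IV.2). The resulting constant cannot be improved for the $m$-QAM power cost (Theorem IV.4). These two theorems are the main result.

### B. Paper Organization

Section II gives the model and defines the error of DP. Section III treats arbitrary channels. Section IV treats slow fading and gives examples. The appendices contain the longer proofs.

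## II. System and MDP Formulation

### A. Assumptions

**Assumption II.1.** The queue holds at most $L$ packets. The arrivals $f_1,f_2,\dots$ are i.i.d. copies of $f\in\{0,\dots,f_{\max}\}$, where $f_{\max}\le L$. They have mean $\lambda$ and variance $\sigma^2>0$. We write $\alpha=\lambda-\lfloor\lambda\rfloor$.

**Assumption II.2.** The channel $h_0,h_1,\dots$ is a Markov chain with $K$ states and transition matrix $P$, independent of the arrivals. For $\delta\in(0,1]$, it is called *$\delta$-slow* if $P_{hh}\ge1-\delta$ for all $h$. Every channel is $1$-slow.

**Assumption II.3.** At most $A\le L$ packets are sent per epoch. Sending $a$ packets in channel state $h$ costs $c_{tr}(h,a)=p_1(h)+\dots+p_a(h)$, with *prices* $0\le p_1(h)\le\dots\le p_A(h)$. We set $p_0=0$ and $p_{A+1}=\infty$. Each lost packet costs $w>0$.

The $m$-QAM cost of [1] is the case

$$p_i(h)=2^{i-1}p_1(h),\qquad p_1(h)=-\frac{\ln(5\bar P_e)}{1.5\,\Gamma_h},\tag{1}$$

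where $\Gamma_h$ is the signal-to-noise ratio (SNR) and $\bar P_e<0.2$ is the target bit error rate.

### B. Dynamic Programming

In state $(b,h)$, the scheduler sends $a\le\min\{b,A\}$ packets. The actions $a>b$ allowed in [1] are dominated by $a=b$. With discount factor $\beta\in[0,1]$ and $V^{(0)}=0$, DP computes

$$
\begin{aligned}
W^{(n)}(y,h)&=\mathbb E\big[w[y+f-L]^++\beta V^{(n-1)}(\min\{y+f,L\},h_1)\,\big|\,h_0=h\big],\\
V^{(n)}(b,h)&=\min_a\big\{c_{tr}(h,a)+W^{(n)}(b-a,h)\big\}.
\end{aligned}\tag{2}
$$

The minimizing action depends on $W^{(n)}$ only through the *marginal costs*

$$U^{(n)}_y(h)=W^{(n)}(y,h)-W^{(n)}(y-1,h),\qquad 1\le y\le L.$$

We set $U^{(0)}=0$.

### C. Objective

We show below that $U^{(n)}$ increases to a limit $U^*$, which determines an optimal policy. Our objective is to estimate

$$\varepsilon_n=\frac1w\max_{y,h}\big(U^*_y(h)-U^{(n)}_y(h)\big),\qquad N(\epsilon)=\min\{n:\varepsilon_n\le\epsilon\}.$$

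The difference between the values of two actions involves at most $A$ marginal costs. So in every state, the action selected in iteration $n$ is within $Aw\varepsilon_n$ of the best one when both are evaluated with $U^*$.

## III. Convergence over Arbitrary Channels

Let $\mathcal C=\{u\in\mathbb R^L:0\le u_1\le\dots\le u_L\le w\}$. For $u\in\mathcal C$, merge the lists $(p_1(h),\dots,p_A(h))$ and $u$ in increasing order, with entries of $u$ first in case of ties. Let $M_hu\in\mathcal C$ consist of the first $L$ entries of the merged list. Let $\theta_u(b,h)$ be the number of prices among the first $b$ entries.

**Definition III.1.** A map $\theta:\{0,\dots,L\}\to\{0,\dots,A\}$ is *admissible* if $\theta(0)=0$ and $\theta(b)-\theta(b-1)\in\{0,1\}$ for all $b\ge1$. The points $b$ where the increment is one are its *thresholds*. The $L\times L$ matrix $S_\theta$ is given by

$$(S_\theta u)_b=\begin{cases}0,& b\text{ is a threshold},\\ u_{b-\theta(b)},&\text{otherwise}.\end{cases}$$

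A policy $\theta(b,h)$ is admissible if each $\theta(\cdot,h)$ is admissible.

Admissibility is the bounded marginal effect of [1]. It ensures that each row and each column of $S_\theta$ contains at most one nonzero entry, equal to one. The policy $\theta_u$ is admissible by construction. The next lemma is the standard description of the infimal convolution of two convex sequences.

**Lemma III.2.** For $u\in\mathcal C$:

1. The minimum of $c_{tr}(h,a)+\sum_{y\le b-a}u_y$ over $a$ is $\sum_{j\le b}(M_hu)_j$, and it is attained at $a=\theta_u(b,h)$.
2. Both $M_hu$ and $\theta_u$ are nondecreasing in $u$.
3. If $0\le a\le A$ and $a<b$, then
$$\min\{p_{a+1}(h),u_{b-a}\}\le(M_hu)_b\le\max\{p_a(h),u_{b-a}\}.$$

*Proof:* Each action selects $b$ entries of the merged list, and $\theta_u$ selects the $b$ smallest. This gives 1). Order statistics are monotone, and for $1\le a\le\min\{b,A\}$ we have $\theta_u(b,h)\ge a$ exactly when $p_a(h)<u_{b-a+1}$. This gives 2). In 3), at most $b-1$ entries lie strictly below the left side, and at least $b$ entries are no larger than the right side. ∎

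Taking differences in (2) now gives $U^{(n+1)}=\mathcal FU^{(n)}$, where

$$(\mathcal FU)_y(h)=w\Pr(y+f>L)+\beta\sum_{h'}P_{hh'}\big(TM_{h'}U(h')\big)_y,\qquad T_{yb}=\Pr(f=b-y).\tag{3}$$

The operator $\mathcal F$ maps $\mathcal C^K$ into itself and is continuous and monotone. Hence $U^{(n)}$ increases to a fixed point $U^*$.

The policy $\theta_{U^*(h)}(b,h)$ is optimal. Indeed, with the terminal cost $\sum_{j\le b}(M_hU^*(h))_j\in[0,wL]$, every iteration of DP returns $U^*$. The policy is thus optimal for every finite horizon with this bounded terminal cost. It follows that it is discount optimal if $\beta<1$ and average optimal if $\beta=1$.

### A. The Error as a Survival Probability

Given admissible policies $\theta_1,\dots,\theta_n$, a position $y$ and an initial channel state $h_0$, define

$$X_0=\mathbf e_y,\qquad X_t=S_{\theta_t(\cdot,h_t)}^{\top}T^{\top}X_{t-1}.\tag{4}$$

This describes a tagged packet that starts at $y$. In epoch $t$ it moves up by $f_t$. It is removed if it passes $L$ or lands on a threshold, and otherwise it moves down by the action taken at its position. The vector $X_t$ is its sub-probability distribution given the channel path, so $\mathbb E\|X_n\|_1$ is its survival probability.

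**Proposition III.3.** We have $\varepsilon_n\le\beta^n\max\mathbb E\|X_n\|_1$, where the maximum is over $y$, $h_0$ and admissible policies with $\theta_1\ge\theta_2\ge\dots\ge\theta_n$.

*Proof:* For $s\in[0,1]$, let $U^{t,s}=\mathcal F^t(sU^*)$. Then $U^{n,0}=U^{(n)}$ and $U^{n,1}=U^*$.

Since the prices are nonnegative, $M_h(su)\ge sM_hu$, and hence $\mathcal F(sU^*)\ge sU^*$. So $U^{t,s}$ is nondecreasing in $t$. By Lemma III.2, the policy $\theta^{t,s}$ determined by $U^{t,s}$ is also nondecreasing in $t$.

Each $U^{t,s}$ is continuous and piecewise affine in $s$. Outside finitely many values of $s$, the order in every merge with $t<n$ is locally constant, and

$$\partial_sU^{t+1,s}(h)=\beta\sum_{h'}P_{hh'}\,T\,S_{\theta^{t,s}(\cdot,h')}\,\partial_sU^{t,s}(h').$$

The matrices are nonnegative, and the entries of $\partial_sU^{0,s}=U^*$ are at most $w$. Therefore $\partial_sU^{n,s}_y(h_0)\le w\beta^n\mathbb E\|X_n\|_1$, with $\theta_t=\theta^{n-t,s}$ in (4). Integrating over $s$ proves the claim. ∎

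### B. A Bound Independent of the Channel

Let $Z=|f_1-f_2|$ and $q=\Pr(Z>0)$. Define $\rho\in(0,1)$ by

$$\rho^2=\mathbb E\cos\frac{\pi}{\lceil L/Z\rceil+1},$$

where the cosine is taken to be one when $Z=0$. Write $\|\cdot\|$ for the Euclidean norm, and extend vectors $x\in\mathbb R^L$ by zero to $\mathbb Z$. Put

$$\mathcal E(x)=\sum_{b\in\mathbb Z}\operatorname{Var}(x_{b-f})=\frac12\,\mathbb E\sum_{b\in\mathbb Z}(x_{b+Z}-x_b)^2.$$

**Lemma III.4.**

1. $\mathcal E(x)\ge(1-\rho^2)\|x\|^2$.
2. $1-\rho^2\ge8\sigma^2/(9L^2)$. For a fixed arrival law, $1-\rho^2\sim\pi^2\sigma^2/L^2$ as $L\to\infty$.
3. If $\|x\|_1\le1$, then $\mathcal E(x)\ge\frac q2\|x\|^6$.

The proof is in Appendix A.

**Theorem III.5.** For every channel, all prices and every $\beta\in[0,1]$,

$$\varepsilon_n\le\beta^n\min\big\{\sqrt L\,\rho^n,\ q^{-1/4}\rho^{\,n-L^2}\big\}.$$

In particular, $N(\epsilon)\le\big\lceil\frac{9L^2}{4\sigma^2}\ln\frac{\sqrt L}{\epsilon}\big\rceil$ for $0<\epsilon<1$.

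*Proof:* Fix the channel path in (4). Since $(T^\top x)_b=\mathbb E\,x_{b-f}$, and $S_\theta^\top$ only deletes and relocates entries,

$$\|X_t\|^2\le\|X_{t-1}\|^2-\mathcal E(X_{t-1}),\qquad\|X_t\|_1\le1.$$

Part 1) of Lemma III.4 gives $\|X_t\|\le\rho\|X_{t-1}\|$. Part 3) gives $\|X_t\|^{-4}\ge\|X_{t-1}\|^{-4}+q$ whenever $X_t\ne0$. Hence

$$\|X_{L^2}\|^2\le q^{-1/2}L^{-1}.\tag{5}$$

Now use $\|X_n\|_1\le\min\{1,\sqrt L\|X_n\|\}$ in Proposition III.3. The bound on $N(\epsilon)$ follows from part 2). ∎

### C. The Exact Worst Case

The law of $f$ is *log-concave* if its support is an interval and $\Pr(f=j)^2\ge\Pr(f=j-1)\Pr(f=j+1)$ for all $j$. Binomial laws and Poisson laws conditioned on $f\le f_{\max}$ are examples. Convolution with such a law preserves unimodality of nonnegative sequences on $\mathbb Z$ [17].

**Theorem III.6.** Let $f$ be log-concave and $\beta=1$. The maximum of $\varepsilon_n$ over all channels and all prices allowed by Assumption II.3 equals

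$$\max_{\substack{1\le y\le L\\ a_1,\dots,a_n\in\{0,\dots,A\}}}\Pr\Big(a_t<y+\sum_{i\le t}f_i-\sum_{i<t}a_i\le L\ \text{ for all }1\le t\le n\Big).\tag{6}$$

*Proof:* Let $S_{[a]}$ be the matrix of the map $b\mapsto\min\{a,b\}$, so that $(S_{[a]}^\top x)_y=x_{y+a}$. The probability in (6) is $\mathbf e_y^\top TS_{[a_1]}\cdots TS_{[a_n]}\mathbf 1$.

Let $x\ge0$ be unimodal with mode $j$, let $\theta$ be admissible, and put $a=\theta(j)$. Both $\theta(b)$ and $b-\theta(b)$ are nondecreasing in $b$. Hence $b-\theta(b)+a$ lies between $b$ and $j$, and so $x_b\le x_{b-\theta(b)+a}$. Thus $S_\theta^\top x\le S_{[a]}^\top x$ entrywise.

The matrices $T^\top$ and $S_{[a]}^\top$ preserve unimodality. By induction, on every channel path there are $a_1,\dots,a_n$ with

$$X_n\le S_{[a_n]}^\top T^\top\cdots S_{[a_1]}^\top T^\top\mathbf e_y.$$

Proposition III.3 then shows that $\varepsilon_n$ is at most (6).

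For equality, take a maximizer of (6). We may assume $a_n=0$. Let the channel move deterministically through states $0,1,\dots,n$ and remain in state $n$. In state $t\ge1$, let the first $a_t$ prices be zero and the others be $w$. Then $M_tu=S_{[a_t]}u$ on $\mathcal C$. By (3), the vector $w\mathbf 1-U^*(n)$ is fixed by $T$, so it vanishes. Therefore

$$U^*(0)-U^{(n)}(0)=w\,TS_{[a_1]}\cdots TS_{[a_n]}\mathbf 1.\qquad∎$$

**Remark III.7.** Randomness of the arrivals is necessary in Theorem III.5. If $f\equiv1$ and $L\ge2$, the last construction with $a_1=\dots=a_{n-1}=1$ gives $\varepsilon_n=1$ for any prescribed $n$.

## IV. Convergence over Slow Fading Channels

In this section the arrival law, $A$ and $\delta$ are fixed, and $L$ is large. We assume that the arrivals are *aperiodic*, meaning that the possible values of $Z$ have greatest common divisor one. Define

$$\nu=\frac{1-\delta}{\delta},\qquad\sigma_\delta^2=\sigma^2+\nu\,\alpha(1-\alpha).$$

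The second term has a simple interpretation. The tagged packet survives longest when its average drift is zero. Actions are integers, so for $\alpha\ne0$ the channel must alternate between states that serve more and less than $\lambda$. In slow fading, the sojourn times in these states are long and random, and they add to the fluctuation of the packet's position.

### A. Upper Bound

Fix $\eta\in(0,1)$. Constants in $O(\cdot)$ depend only on $\eta$, $\delta$, $A$ and the arrival law. Put

$$k=\frac{\pi}{L}\sqrt{1-\eta/2},\qquad g(b)=k\tan\big(k(b-L/2)\big),\qquad\omega(b)=1+\nu(2\alpha-1)k^2b.$$

Extend an admissible $\theta$ by $\theta(b)=\theta(L)$ for $b>L$. For $0\le b\le L+f_{\max}$, define

$$\gamma_b=(\theta(b)-\lambda)g(b),\qquad\phi_b^\theta=\omega(b)(1+\nu\gamma_b),\qquad\psi_b^\theta=\omega(b)\Big(1+\frac{\nu\gamma_b}{1-\gamma_b}\Big).\tag{7}$$

For large $L$, the argument of the tangent is bounded away from $\pm\pi/2$. Hence $\gamma_b=O(1/L)$, and $\omega$, $\phi^\theta$ and $\psi^\theta$ are all $1+O(1/L)$.

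**Lemma IV.1.** Let $r=1-(1-\eta)\pi^2\sigma_\delta^2/L^2$. For all sufficiently large $L$, every admissible $\theta$ and every $x\in\mathbb R^L$,

$$\sum_{b=1}^L\psi_b^\theta\,(S_\theta^\top T^\top x)_b^2\le r\sum_{b=1}^L\phi_b^\theta\,x_b^2.$$

The proof is in Appendix B.

**Theorem IV.2.** For every $\eta\in(0,1)$, there are $C$ and $L_0$, depending only on $\eta$, $\delta$, $A$ and the arrival law, with the following property. Let the channel be $\delta$-slow, with $K$ states and a stationary distribution $\mu$ whose smallest entry is $\mu_{\min}>0$. Then, for all prices, $\beta\in[0,1]$, $L\ge L_0$ and $n\ge0$,

$$\varepsilon_n\le\frac{e^{CK}}{\sqrt{\mu_{\min}}}\;\beta^n\exp\Big(-(1-\eta)\frac{\pi^2\sigma_\delta^2\,n}{2L^2}\Big).$$

*Proof:* Take $y$, $h_0$ and $\theta_1\ge\dots\ge\theta_n$ as in Proposition III.3, and set $\theta_{n+1}=\theta_n$. Define

$$x_t(h)=\frac{\mathbb E[X_{t-1};\,h_t=h]}{\mu_h},\qquad z_t(h)=S_{\theta_t(\cdot,h)}^\top T^\top x_t(h).$$

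By the Markov property, $x_{t+1}(h)=\sum_{h'}\hat P_{hh'}z_t(h')$, where $\hat P_{hh'}=\mu_{h'}P_{h'h}/\mu_h$. The matrix $\hat P$ is stochastic, has stationary distribution $\mu$, and has the same diagonal as $P$. Thus $\hat P=(1-\delta)I+\delta R$ for a stochastic matrix $R$.

Fix $t$, $h$ and a coordinate $b$. Write $x=x_{t+1}(h)_b$, $z=z_t(h)_b$ and $\bar z=\sum_{h'}R_{hh'}z_t(h')_b$. Since $x=(1-\delta)z+\delta\bar z$,

$$x^2+\nu(x-z)^2=(1-\delta)z^2+\delta\bar z^2\le\sum_{h'}\hat P_{hh'}\,z_t(h')_b^2.\tag{8}$$

For every $\gamma<1$ we also have

$$(x-z)^2\ge\gamma x^2-\frac{\gamma}{1-\gamma}z^2,\tag{9}$$

because the difference of the two sides is $((1-\gamma)x-z)^2/(1-\gamma)$.

Insert (9) into (8), using the $\gamma_b$ that belongs to $\theta_t(\cdot,h)$. Multiply by $\mu_h\omega(b)$ and sum over $h$ and $b$. Since $\omega$ does not depend on $h$, stationarity and Lemma IV.1 give

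$$\sum_{h,b}\mu_h\phi_b^{\theta_t(\cdot,h)}x_{t+1}(h)_b^2\le\sum_{h,b}\mu_h\psi_b^{\theta_t(\cdot,h)}z_t(h)_b^2\le rH_t,$$

where

$$H_t=\sum_{h,b}\mu_h\phi_b^{\theta_t(\cdot,h)}x_t(h)_b^2.$$

Hence $H_{t+1}\le rH_t$ if $\theta_{t+1}=\theta_t$, and $H_{t+1}\le(1+O(1/L))rH_t$ otherwise. A monotone sequence of policies changes at most $KAL$ times. Therefore, for $n\ge L^2$,

$$H_{n+1}\le e^{O(K)}\,r^{\,n-L^2}H_{L^2+1}.$$

Stationarity implies $\Pr(h_t=h)\le\mu_h/\mu_{h_0}$. Together with the pathwise bound (5), this gives

$$H_{L^2+1}\le\frac{2}{\sqrt q\,L}\sum_h\frac{\Pr(h_{L^2+1}=h)^2}{\mu_h}\le\frac{2}{\sqrt q\,L\,\mu_{\min}}.$$

By the Cauchy–Schwarz inequality,

$$\mathbb E\|X_n\|_1=\sum_h\mu_h\|x_{n+1}(h)\|_1\le\sqrt{2LH_{n+1}}.$$

Since $r^{-L^2}=O(1)$, Proposition III.3 proves the theorem for $n\ge L^2$. For $n<L^2$, it follows from $\varepsilon_n\le\beta^n$ after enlarging $C$. ∎

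### B. Lower Bound

We now assume $\lambda\le A$, so that the largest constellation can carry the mean load.

**Proposition IV.3.** Let $P$ be irreducible. Let $a(h)\in\{\lfloor\lambda\rfloor,\lceil\lambda\rceil\}$ have stationary mean $\lambda$, and put

$$s^2=\sigma^2+\lim_{n\to\infty}\frac1n\operatorname{Var}\sum_{t=1}^na(h_t).$$

Take $\beta=1$ and the $m$-QAM cost (1), with the SNRs chosen so that $p_1(h)=w2^{-a(h)}$. For every $\eta>0$, there are $c>0$ and $L_0$ such that

$$\varepsilon_n\ge c\exp\Big(-(1+\eta)\frac{\pi^2s^2n}{2L^2}\Big)\qquad\text{for all }L\ge L_0,\ n\ge0.$$

The proof is in Appendix C.

**Theorem IV.4.** For every $\eta>0$, there are an irreducible $\delta$-slow channel with $m$-QAM cost and constants $c>0$ and $L_0$ such that, for $\beta=1$,

$$\varepsilon_n\ge c\exp\Big(-(1+\eta)\frac{\pi^2\sigma_\delta^2\,n}{2L^2}\Big)\qquad\text{for all }L\ge L_0,\ n\ge0.$$

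*Proof:* It suffices to make $s^2$ arbitrarily close to $\sigma_\delta^2$ in Proposition IV.3. If $\alpha=0$, use a single state with $a(h)=\lambda$.

Otherwise, let the channel visit $K$ states in cyclic order, with $K$ large, and put $j=\lfloor\alpha K\rfloor$. Give $K-j$ states the value $a(h)=\lfloor\lambda\rfloor$ and the leaving probability $\delta$. Give the other $j$ states the value $\lceil\lambda\rceil$ and the leaving probability

$$\delta'=\delta\,\frac{j(1-\alpha)}{(K-j)\alpha}\le\delta.$$

The sojourn times are independent and geometric. Over one cycle, the sum of $\lambda-a(h_t)$ has mean $\alpha(K-j)/\delta-(1-\alpha)j/\delta'=0$, so the stationary mean of $a(h)$ is $\lambda$. The asymptotic variance is the variance of this sum divided by the mean cycle length:

$$s^2-\sigma^2=\frac{\alpha^2(K-j)(1-\delta)/\delta^2+(1-\alpha)^2j(1-\delta')/\delta'^2}{(K-j)/\delta+j/\delta'}.$$

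As $K\to\infty$, we have $j/K\to\alpha$ and $\delta'\to\delta$. The right side tends to $\nu\alpha(1-\alpha)$. ∎

**Corollary IV.5.** Let $\lambda\le A$ and $\beta=1$. Then

$$\sup\ \limsup_{L\to\infty,\ \epsilon\to0}\ \frac{N(\epsilon)}{L^2\ln(1/\epsilon)}=\frac{2}{\pi^2\left(\sigma^2+\frac{1-\delta}{\delta}\,\alpha(1-\alpha)\right)},$$

where the supremum is over irreducible $\delta$-slow channels with $m$-QAM cost. No relation between $L$ and $\epsilon$ is required, and the same holds with $\liminf$.

*Proof:* Take logarithms in Theorems IV.2 and IV.4 and let $\eta\to0$. ∎

**Remark IV.6.** The convergence in Theorem III.5 is uniform in $\beta$ and in the prices, so $\varepsilon_n$ is continuous in both. For each $L$ and $n$, the lower bound therefore holds, with $c/2$ in place of $c$, for some $\beta<1$ and pairwise distinct SNRs, as required in [1].

**Remark IV.7.** If $\lambda>A$, survival of the tagged packet requires $\sum_{t\le n}f_t\le L+nA$. Proposition III.3 and Hoeffding's inequality then give $N(\epsilon)=O(L+\ln(1/\epsilon))$.

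### C. Examples

*Two channel states.* Slow fading models often allow transitions only between adjacent states [18], which excludes the cyclic channel above. For $\alpha\ne0$, take a two-state channel that has $a(h)=\lceil\lambda\rceil$ with stationary probability $\alpha$ and whose larger leaving probability is $\delta$. Then

$$s^2=\sigma^2+\alpha(1-\alpha)\,\frac{2\max\{\alpha,1-\alpha\}-\delta}{\delta}.$$

This equals $\sigma_\delta^2$ when $\alpha=1/2$. It never exceeds $2\sigma_\delta^2$, because an integer-valued $f$ has $\sigma^2\ge\alpha(1-\alpha)$. For channels with adjacent transitions, the constant in Corollary IV.5 is thus exact when $\alpha\in\{0,1/2\}$, and is within a factor of two otherwise.

*Rayleigh fading.* Consider the equiprobable $K$-state model based on level crossing rates [18], with maximum Doppler shift $f_D$ and epoch length $T_D$. Each crossing rate is at most $\sqrt{\pi/e}\,f_D$, so the channel is $\delta$-slow for $\delta\ge2.2Kf_DT_D$. The table evaluates $\sigma_\delta^2$ for $K=8$ and $T_D=1$ ms, the values used in [1]. The entries come from the large-buffer formula and are not simulation results.

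| Arrivals | Any channel | $f_D=10$ Hz, $\delta=0.18$ | $f_D=1$ Hz, $\delta=0.018$ |
|---|---|---|---|
| $\lambda=\sigma^2=3$ | 3 | 3 | 3 |
| $\lambda=\sigma^2=2.5$ | 2.5 | 3.6 | 16.1 |

At $\lambda=2.5$, the slower channel reduces the worst-case iteration count by a factor of more than six. At the integer rate $\lambda=3$ used in [1], slow fading gives no worst-case gain, and a channel that never changes is already extremal.

## V. Conclusion

We determined how fast DP converges in the cross-layer adaptive $m$-QAM system. The bounded marginal effect bounds the error by the survival probability of one packet. This gave a rate that is uniform over channels and discount factors, and an exact worst case for log-concave arrivals. For slow fading it gave the sharp leading constant, which depends on the arrivals only through their variance and the fractional part of their mean.

Two refinements remain open. We do not know whether the prefactor in Theorem IV.2 can be made independent of the channel, as it is in Theorem III.5. For channels with adjacent transitions and $\alpha\notin\{0,1/2\}$, we have determined the constant only within a factor of two.

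## Appendix A: Proof of Lemma III.4

Fix $z\ge1$ and write $(\nabla_zx)_b=x_{b+z}-x_b$.

The residue classes modulo $z$ split $\{1,\dots,L\}$ into paths with at most $\ell=\lceil L/z\rceil$ vertices. The largest adjacency eigenvalue of a path on $\ell$ vertices is $2\cos\frac{\pi}{\ell+1}$. Hence

$$\tfrac12\|\nabla_zx\|^2=\|x\|^2-\sum_bx_bx_{b+z}\ge\Big(1-\cos\frac{\pi}{\ell+1}\Big)\|x\|^2.$$

Averaging over $Z$ gives 1).

For $1\le z\le L$, the angle $t=\pi/(\ell+1)$ lies in $[\pi z/(3L),\pi/2]$, where $1-\cos t\ge4t^2/\pi^2$. For fixed $z$, we also have $1-\cos t\sim\pi^2z^2/(2L^2)$. Since $\mathbb EZ^2=2\sigma^2$, this gives 2).

Along each residue class, $x_b^2$ rises from zero and returns to zero. Therefore

$$2\|x\|_\infty^2\le\sum_b|x_{b+z}^2-x_b^2|\le2\|x\|\,\|\nabla_zx\|.$$

If $\|x\|_1\le1$, then $\|x\|^2\le\|x\|_\infty$, and so $\|\nabla_zx\|\ge\|x\|^3$. Squaring and averaging over $Z$ gives 3). ∎

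## Appendix B: Proof of Lemma IV.1

We omit the superscript $\theta$. Let $\Theta$ be the set of thresholds, so that $|\Theta|\le A$. Put

$$u_b=\mathbb E\,x_{b-f},\qquad D=\mathcal E(x)+\sum_{b\in\Theta}u_b^2,\qquad\bar\psi_b=\mathbb E\,\psi_{b+f-\theta(b+f)}.$$

The left side of the lemma is

$$\Lambda=\sum_{1\le b\le L,\ b\notin\Theta}\psi_{b-\theta(b)}u_b^2.$$

Extend this sum to all $1\le b\le L+f_{\max}$ and subtract the terms with $b\in\Theta$. In the extended sum, use $u_b^2=\mathbb E\,x_{b-f}^2-\operatorname{Var}(x_{b-f})$. Since all weights are $1+O(1/L)$, we obtain

$$\Lambda\le\sum_{b=1}^L\bar\psi_bx_b^2-(1-O(1/L))D.\tag{10}$$

*Positions far from the thresholds.* Suppose that $b$ is at distance more than $A+f_{\max}$ from $\Theta$. Let $a=\theta(b)$ and $v=\lambda-a$. Then $\theta=a$ on $[b-a,b+f_{\max}]$, so $\bar\psi_b=\mathbb E\,\Omega(b+f-a)$, where

$$\Omega(t)=\omega(t)\Big(1-\frac{\nu v\,g(t)}{1+v\,g(t)}\Big).$$

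On $[0,L+f_{\max}]$ we have $g=O(L^{-1})$, $g'=k^2+g^2$ and $g''=O(L^{-3})$. Hence $\Omega''=O(L^{-3})$, and

$$
\begin{aligned}
\Omega(b)&=\phi_b+\nu v^2g(b)^2+O(L^{-3}),\\
\Omega'(b)&=\nu(2\alpha-1)k^2-\nu v\big(k^2+g(b)^2\big)+O(L^{-3}).
\end{aligned}
$$

Since $\mathbb E(f-a)=v$, Taylor's formula gives

$$\bar\psi_b=\Omega(b)+v\,\Omega'(b)+O(L^{-3})=\phi_b-\nu k^2\big(v^2-(2\alpha-1)v\big)+O(L^{-3}).$$

The number $v-\alpha$ is an integer, so $(v-\alpha)(v-\alpha+1)\ge0$. This is the inequality $v^2-(2\alpha-1)v\ge\alpha(1-\alpha)$. Therefore

$$\bar\psi_b\le\phi_b-\nu\alpha(1-\alpha)k^2+O(L^{-3}).\tag{11}$$

*Positions near a threshold.* There are $O(1)$ remaining positions, and (11) holds at each of them with an additional error $O(1/L)$.

By aperiodicity, $1$ is a fixed integer combination of the possible values of $Z$. The triangle inequality then gives $\|\nabla_1x\|^2=O(\mathcal E(x))$. If $j\in\Theta$ and $|b-j|\le A+f_{\max}$, it follows that

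$$|x_b|\le|u_j|+\mathbb E|x_b-x_{j-f}|=O(\sqrt D).$$

So the additional errors contribute only $O(D/L)$ to (10).

Combining the two cases,

$$\Lambda\le\sum_b\phi_bx_b^2-\big(\nu\alpha(1-\alpha)k^2-O(L^{-3})\big)\|x\|^2-(1-O(1/L))D.$$

By Lemma III.4, $D\ge(1-o(1))\pi^2\sigma^2L^{-2}\|x\|^2$. Also $k^2=(1-\eta/2)\pi^2/L^2$ and $\|x\|^2=(1+O(1/L))\sum_b\phi_bx_b^2$. The lemma follows for large $L$. ∎

## Appendix C: Proof of Proposition IV.3

Let $Y_0=y$ and $Y_t=Y_{t-1}+f_t-a(h_t)$. Say that an *overflow* occurs at time $t$ if $Y_{t-1}+f_t>L$. We use the functional central limit theorem for finite irreducible chains [19, Ch. 17]. From every initial channel state, $(Y_{\lfloor tL^2\rfloor}-Y_0)/L$ converges in law to $sB_t$, where $B$ is a standard Brownian motion.

Fix $\zeta\in(0,1/10)$. Throughout, $L$ is large.

The prices satisfy $p_{a(h)}(h)\le w/2$ and $p_{a(h)+1}(h)\ge w$. By part 3) of Lemma III.2, for $u\in\mathcal C$ and $b>A$,

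$$u_{b-a(h)}\le(M_hu)_b\le\max\{w/2,\ u_{b-a(h)}\}.\tag{12}$$

*Step 1: there is $\kappa>0$, independent of $L$, with $U^*_y(h)\ge w/2-we^{-\kappa y}$.*

Let $a_0=\lceil\lambda\rceil-1$. Then $a_0<\lambda$ and $p_{a_0+1}(h)\ge w/2$ for all $h$. Choose $\kappa>0$ with $\chi=\mathbb E\,e^{-\kappa(f-a_0)}<1$, and put

$$J=\max_{y,h}\ e^{\kappa y}\,[w/2-U^*_y(h)]^+.$$

Part 3) of Lemma III.2, with $a=a_0$, gives

$$w/2-(M_hU^*(h))_b\le\max\{J,w\}\,e^{-\kappa(b-a_0)}$$

for $b>a_0$. The same bound is trivial for $b\le a_0$. Substituting it into $U^*=\mathcal FU^*$ yields $J\le\chi\max\{J,w\}$, and hence $J\le w$.

*Step 2: $U^*_y(h)\ge w/2+\zeta w/5$ for $2\zeta L\le y\le L$.*

Stop the walk at the first overflow or when $Y_t\le\zeta L$. This time is almost surely finite. By (3) and the left inequality in (12), the stopped process $U^*_{Y_t}(h_t)$, given the value $w$ at an overflow, is a bounded supermartingale.

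Brownian motion rises by $1$ before it falls by $\zeta$ with probability $\zeta/(1+\zeta)$. So the overflow comes first with probability at least $\zeta/2$, uniformly in $y$ and $h$. In the other case the walk stops at $Y_t\ge\zeta L-A$, where the process is at least $w/2-o(1)w$ by Step 1. Optional stopping gives

$$U^*_y(h)\ge w/2+\zeta w/4-o(1)w.$$

*Step 3: reduction to a confinement probability.*

For $2\zeta L\le y\le L$, put

$$G_n(y,h)=U^*_y(h)-\max\{w/2,\ U^{(n)}_y(h)\}.$$

By Step 2, $0\le G_n\le w\varepsilon_n$ and $G_0\ge\zeta w/5$.

Let $y\ge3\zeta L$, and let $E$ be the event that no overflow occurs at time $1$. By (3) and (12),

$$
\begin{aligned}
U^*_y(h)&\ge w\Pr(E^c)+\mathbb E\big[U^*_{Y_1}(h_1);E\big],\\
U^{(n+1)}_y(h)&\le w\Pr(E^c)+\mathbb E\big[\max\{w/2,U^{(n)}_{Y_1}(h_1)\};E\big].
\end{aligned}
$$

The right side of the second line is at least $w/2$. Subtracting gives $G_{n+1}(y,h)\ge\mathbb E[G_n(Y_1,h_1);E]$. Iterating from $y=\lfloor L/2\rfloor$,

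$$\varepsilon_n\ge\frac\zeta5\Pr\big(3\zeta L\le Y_t\le L-A\ \text{ for all }t\le n\big).\tag{13}$$

*Step 4: estimating this probability.*

Let $d=1/2-4\zeta$, and divide time into blocks of $\lceil\tau L^2\rceil$ epochs. Call a block *good* if both of the following hold.

- The walk stays at distance less than $dL$ from its value at the start of the block.
- Its increment over the block lies in $(0,\zeta L)$ if it starts at or below $L/2$, and in $(-\zeta L,0)$ otherwise.

If all blocks are good, each starts within $\zeta L$ of $L/2$, and the event in (13) occurs.

Given the past, the probability that a block is good converges, as $L\to\infty$, to

$$p(\tau)=\Pr\Big(\max_{t\le\tau}|sB_t|<d,\ \ 0<sB_\tau<\zeta\Big).$$

The convergence is uniform, because this probability depends on the past only through the channel state and the required sign. The eigenfunction expansion of Brownian motion killed outside an interval gives $\tau^{-1}\ln p(\tau)\to-\pi^2s^2/(8d^2)$ as $\tau\to\infty$.

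Choose $\zeta$ small and then $\tau$ large, so that $p(\tau)>\exp(-(1+\eta)\pi^2s^2\tau/2)$. At most $n/(\tau L^2)+1$ blocks cover $n$ epochs. So (13) proves the proposition with $c=\frac\zeta5\exp(-(1+\eta)\pi^2s^2\tau/2)$. ∎
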